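# Minimization or PPAD-Hardness: A Dichotomy for Regular Block Constraints in Quasi-Variational Inequalities with a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi-variational inequalities (QVIs) whose operator is the gradient of a smooth, possibly nonconvex function. The constraints consist of bounds and of copies of one fixed mapping $K$, which is bounded, Lipschitz continuous and convex-valued. A compact set of feasible points is called a core if minimizing any smooth function over it solves the associated QVI. If $K$ has a core, then $O(\varepsilon^{-2})$ gradient evaluations yield an $\varepsilon$-solution, whatever the number of copies. Now suppose that $K$ has no core, and that either a Mangasarian–Fromovitz-type condition holds or some instance has the strict minimizer of its potential as its only solution. We prove that the problem is then PPAD-hard at constant accuracy, and that deterministic algorithms need exponentially many evaluations at inverse polynomial accuracy. For smooth constraints, a single augmented Lagrangian subproblem with a large fixed penalty parameter is already PPAD-hard. Explicit tests for a core are given for linearly moving sets, generalized Nash equilibrium problems, and bilinear and linear constraints.

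## 1 Introduction

Given a function $F:\mathbb R^d\to\mathbb R^d$ and a convex-valued mapping $K:\mathbb R^d\rightrightarrows\mathbb R^d$, the quasi-variational inequality QVI$(F,K)$ asks for a point $x\in K(x)$ with

$$F(x)^T(y-x)\ge 0\quad\forall y\in K(x).\tag{1}$$

In many applications, $F=\nabla f$ for a *potential* $f$, such as an elastic energy or the potential of a game. If $K$ is constant, then (1) is solved by minimizing $f$. Even for nonconvex $f$, approximate solutions can then be found with polynomially many evaluations, see [5] and, for an augmented Lagrangian method, [4].

The augmented Lagrangian and exact penalty methods for QVIs in [18, 15] come with no such bound. Their convergence theory presupposes that certain penalized subproblems can be solved, and these are generally not optimization problems, even if $F$ is a gradient. Kanzow and Steck [15, Sec. 5.3] noticed one exception. For symmetric bilinear constraints $g(y,x)\le0$, the partial gradient $\nabla_yg_i(x,x)$ is parallel to the gradient of $x\mapsto g_i(x,x)$, so that their Feasibility QVI becomes a minimization problem. This raises the question which constraints allow a QVI with a potential to be solved by minimization, and whether any other method can be efficient for the remaining ones.

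We answer both questions for problems built from bounds and from copies of a fixed block constraint $K$, as they arise when a pointwise constraint is discretized or a local game is played at the nodes of a network. If $K$ has a *core*, that is, a fixed set over which it suffices to minimize, then a descent method is efficient. If $K$ has no core and satisfies one of two regularity conditions, then no method is efficient, either in the oracle model or, unless PPAD is solvable in polynomial time, in the Turing model. The hard potentials are nonconvex, but can be chosen strongly convex in each of two groups of variables.

Sufficient conditions for reducing a QVI to a simpler problem are known, see [13, 1] for reductions to variational inequalities and [12] for potential games with shared constraints. Other convergence results rest on contraction or nonsingularity conditions that link $F$ and $K$ [17, 11]. On the negative side, computing approximate solutions of general QVIs is PPAD-complete [16], and this remains true for monotone operators and linear constraints [3], see also [9] for min-max problems with coupled constraints. In those reductions, the constraints are designed for the purpose. Here the constraint is prescribed, its dependence on $x$ may be arbitrarily weak, and the operator must be a gradient. To our knowledge, no classification of this kind has been given before.

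The main tool is a theorem of the alternative. A regular constraint without a core admits a *ratchet*: a periodic potential which pushes an additional free variable in the same direction at every equilibrium of the block. Ratchets allow a gradient to imitate an arbitrary vector field. The argument draws on flow invariance [7], on Sullivan's duality between cycles and Lyapunov functions [20], and on the use of time-periodic feedback in control [8]. The name is borrowed from physics [19].

Section 2 introduces the setting and states the main theorem. Section 3 treats constraints with a core. The alternative is proved in Section 4 and the lower bounds in Section 5. Section 6 classifies several special classes of QVIs, and Section 7 discusses the limits of the result.

Notation: $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball of $\mathbb R^d$, and $P_C$ is the projection onto a closed convex set $C$. We fix a nondecreasing $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

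## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** *The mapping $K:\mathbb R^d\rightrightarrows\mathbb R^d$ has nonempty, compact and convex values in $B$ and is $L$-Lipschitz with respect to the Hausdorff distance.*

A Lipschitz mapping of a compact convex set $D$ into itself is brought into this form by composing it with $P_D$ and scaling. Apart from the scaling, this changes neither the feasible points nor the solutions. We write

$$X=\{x\mid x\in K(x)\},\qquad H(x,p)=\min_{y\in K(x)}p^T(y-x).$$

The feasible set $X$ is nonempty and compact. The function $H$ is continuous, positively homogeneous in $p$, and nonpositive for $x\in X$. A point $x\in X$ solves (1) if and only if $H(x,F(x))=0$.

**Definition 2.2.** *An instance of the problem $\mathcal P(K)$ consists of integers $N,M$, a tolerance $\varepsilon\in(0,1]$, and a $C^2$ function $f(x,u)$ on $B^N\times[0,1]^M$, together with a bound $\beta\ge1$ on $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$. The task is to find an $\varepsilon$-solution, that is, a point $(x,u)\in B^N\times[0,1]^M$ such that, for all $i$ and $j$,*

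$$\operatorname{dist}(x_i,K(x_i))\le\varepsilon,\qquad H(x_i,\nabla_{x_i}f)\ge-\varepsilon,\qquad \min_{v\in\{0,1\}}(v-u_j)\,\partial_{u_j}f\ge-\varepsilon .$$

For $\varepsilon=0$, this is the QVI with operator $\nabla f$ and constraint set $K(x_1)\times\dots\times K(x_N)\times[0,1]^M$. It always has a solution [6]. The mapping $K$ is not part of the input, and constants may depend on it.

**Definition 2.3.** *A nonempty compact set $Z\subset X$ is a core of $K$ if, for every $C^1$ function $f$, each minimizer of $f$ over $Z$ solves QVI$(\nabla f,K)$.*

A core need not be convex or smooth. For the lower bounds, we need one of two conditions.

**Definition 2.4.** *We call $K$ regular if (A) or (B) holds.*

*(A) There are $x^\circ\in X$ and a $C^1$ function $h$ with $h(x^\circ)=0$ such that $h(x)>0$ and $H(x,\nabla h(x))<0$ for all $x\in X\setminus\{x^\circ\}$.*

*(B) On an open set $O\supset X$, we have $K(x)=\{y\mid g(y,x)\le0\}$, where $g$ is $C^1$ and convex in $y$. With $G(x)=g(x,x)$ and $I(x)=\{i\mid G_i(x)=0\}$, every $x\in X$ admits a vector $v$ such that*

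$$\nabla_yg_i(x,x)^Tv<0\quad\text{and}\quad\nabla G_i(x)^Tv<0\qquad\forall i\in I(x).$$

Condition (A) says that a single QVI has the strict minimizer of its potential as its only solution. It holds with $h(x)=\|x-x^\circ\|^2$ if a point $x^\circ\in X$ lies in $K(x)$ for all $x\in X$. If $L<1$, it holds with this $h$ for every $x^\circ\in X$, since some $y\in K(x)$ satisfies $\|y-x^\circ\|\le L\|x-x^\circ\|$. Condition (A) requires no constraint qualification. Condition (B) is purely local: it asks for a common Mangasarian–Fromovitz direction of $K(x)$ and $X$.

Our main result is the following.

**Theorem 2.5.**

*(a) If $K$ has a core, then $\mathcal P(K)$ can be solved with $O(\beta^2/\varepsilon^2)$ evaluations of $\nabla f$, independently of $N$ and $M$. If, moreover, $\operatorname{dist}(y,K(x))$ can be approximated in polynomial time and $f$ is a rational polynomial of fixed degree, then the running time is polynomial in the input size, $\beta$ and $1/\varepsilon$.*

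*(b) If $K$ is regular and has no core, then $\mathcal P(K)$ is PPAD-hard for some constant $\varepsilon>0$ and $\beta=O(N)$. This holds for rational polynomials $f$ of fixed degree which are strongly convex in each of two groups of variables, one of which contains all of $x$.*

*(c) If $K$ is regular and has no core, then every deterministic algorithm that evaluates $f$ and its derivatives needs $2^{\Omega(N)}$ evaluations on instances with $M\le N$ and $\beta/\varepsilon\le N^{O(1)}$.*

## 3 A Descent Method for Constraints with a Core

We first show that a feasible step leaves a core only to second order. This is a quantitative form of the proximal criterion for flow invariance, cf. [7, Ch. 4].

**Lemma 3.1.** *Let $Z$ be a core, $z\in Z$, $y\in K(z)$ and $s\in[0,1]$. Then*

$$\operatorname{dist}(z+s(y-z),Z)\le2(L+1)s^2.$$

*Proof.* Put $v=y-z$ and $\varphi(s)=\operatorname{dist}(z+sv,Z)$. Let $z_s\in Z$ be a point nearest to $z+sv$. Then $\|z_s-z\|\le2s\|v\|\le4s$.

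Suppose that $\varphi(s)>0$, and let $\nu=(z+sv-z_s)/\varphi(s)$. Definition 2.3, applied to $\|\cdot-(z+sv)\|^2$, gives $\nu^T(y'-z_s)\le0$ for all $y'\in K(z_s)$. Choosing $y'$ with $\|y'-y\|\le L\|z_s-z\|$, we obtain

$$\nu^Tv\le\nu^T\big(v-(y'-z_s)\big)\le(L+1)\|z_s-z\|\le4(L+1)s.$$

The upper right derivative of $\varphi$ at $s$ is at most $\nu^Tv$. Hence the Lipschitz function $\varphi$ satisfies $\varphi'(s)\le4(L+1)s$ almost everywhere, and integration gives the claim. □

The method does not need to know the core, since it computes a discrete substitute. In this section, take $L$ to be an integer and $\beta,\varepsilon$ to be rational, and set

$$c=3L+6,\qquad C=c+\tfrac12(2+c)^2,\qquad s=\frac{\varepsilon}{4C\beta},\qquad\delta=s^2.$$

Let $\mathcal N\subset B$ be a rational $\delta$-net of $B$ with $O(\delta^{-d})$ points. Let $\tilde d(y,z)$ approximate $\operatorname{dist}(y,K(z))$ within $\delta$, and put $\tilde K(z)=\{y\in\mathcal N\mid\tilde d(y,z)\le2\delta\}$. Every point of $K(z)$ is within $\delta$ of $\tilde K(z)$, and every point of $\tilde K(z)$ is within $3\delta$ of $K(z)$.

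**Algorithm 3.2.** *(Descent on a discrete core)*

*(S.0) Set $Y=\{z\in\mathcal N\mid\tilde d(z,z)\le(L+2)\delta\}$. As long as there are $z\in Y$ and $y\in\tilde K(z)$ with $\operatorname{dist}(z+s(y-z),Y)>c\delta$, delete $z$ from $Y$. Then choose $x\in Y^N$ and $u=0$.*

*(S.1) If $\nabla_{x_i}f^T(y-x_i)<-\varepsilon/2$ for some $i$ and $y\in\tilde K(x_i)$, replace $x_i$ by a point of $Y$ within $c\delta$ of $x_i+s(y-x_i)$, and repeat (S.1).*

*(S.2) If $(v-u_j)\partial_{u_j}f<-\varepsilon/2$ for some $j$ and $v\in\{0,1\}$, replace $u_j$ by $u_j+s(v-u_j)$ and go to (S.1). Otherwise, STOP.*

*Proof of Theorem 2.5 (a).* Let $Z$ be a core and let $Y^*$ be the set of points of $\mathcal N$ within $\delta$ of $Z$. Take $z\in Y^*$ and $\bar z\in Z$ with $\|z-\bar z\|\le\delta$. Since $\operatorname{dist}(z,K(z))\le(L+1)\delta$, the point $z$ belongs to the initial set $Y$.

Every $y\in\tilde K(z)$ is within $(L+3)\delta$ of some $\bar y\in K(\bar z)$. By Lemma 3.1, the distance from $z+s(y-z)$ to $Y^*$ is therefore at most

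$$(L+3)\delta+2(L+1)\delta+\delta=c\delta .$$

Hence no point of $Y^*$ is ever deleted, and $Y$ remains nonempty.

Each step in (S.1) or (S.2) has length at most $(2+c)s$. By Taylor's formula, it changes $f$ by at most

$$-\tfrac12s\varepsilon+\beta cs^2+\tfrac12\beta(2+c)^2s^2=-\frac{\varepsilon^2}{16C\beta}.$$

Thus there are at most $32C\beta^2/\varepsilon^2$ steps. At termination, we have $\operatorname{dist}(x_i,K(x_i))\le(L+3)\delta\le\varepsilon$ and $H(x_i,\nabla_{x_i}f)\ge-\varepsilon/2-\beta\delta\ge-\varepsilon$, and the condition on $u$ holds by (S.2).

Since $d$ is fixed, $\mathcal N$ has size polynomial in $\beta/\varepsilon$. The bit length of $u$ grows by at most that of $s$ per step. This gives the bound on the running time. □

## 4 A Theorem of the Alternative

**Definition 4.1.** *A ratchet for $K$ is a $C^\infty$ function $R:\mathbb R^d\times\mathbb R\to\mathbb R$, periodic in its second argument $t$, such that*

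$$\partial_tR(x,t)+H(x,\nabla_xR(x,t))\le-1\qquad\forall x\in X,\ t\in\mathbb R.\tag{2}$$

Thus $\partial_tR(x,t)\le-1$ at *every* solution $x$ of QVI$(\nabla_xR(\cdot,t),K)$, although $R$ is periodic. In particular, the QVI with potential $R$ and constraint set $K(x)\times\mathbb R$ has no solution.

**Theorem 4.2.** *Let $K$ be regular. Then $K$ has either a core or a ratchet, but not both. Under (B), a core exists if and only if, at all points $x$ of some connected component of $X$,*

$$\nabla G_i(x)\in\operatorname{cone}\{\nabla_yg_j(x,x)\mid j\in I(x)\}\qquad\forall i\in I(x).\tag{3}$$

The two cases exclude each other. Indeed, if $Z$ is a core, then both terms on the left of (2) vanish at a minimizer of $R$ over $Z\times\mathbb R$. The remainder of this section constructs a ratchet when there is no core.

### 4.1 Sweeps

A *sweep* is a $C^1$ function $w:\mathbb R^d\times[0,T]\to[0,1]$ with

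$$\partial_tw+H(x,\nabla_xw)\le0\quad\text{on }X\times[0,T].\tag{4}$$

Since $H\le0$ on $X$, we have two elementary rules.

- If $w_0,w_1:\mathbb R^d\to[0,1]$ are $C^1$ and $w_1\le w_0$ on $X$, then $(1-t)w_0+tw_1$ is a sweep.
- A sweep remains a sweep under a $C^1$ change of time $\sigma$ with $0\le\sigma'\le1$. Hence sweeps can be made constant in $t$ near both ends, and can then be concatenated.

For compact sets $A,A'\subset\mathbb R^d$, we write $A\leadsto A'$ if, for every open set $U\supset A'$, there is a sweep such that

$$w(\cdot,0)=0\ \text{ at all points of $X$ in some neighbourhood of }A,\qquad w(\cdot,T)=1\ \text{ on }X\setminus U.$$

Informally, feasible motions can drive every point of $A$ either towards $A'$ or out of $X$.

**Lemma 4.3.** *The relation $\leadsto$ is transitive. If $X\leadsto\emptyset$, then $K$ has a ratchet.*

*Proof.* Let $A\leadsto A'\leadsto A''$, and let $U\supset A''$ be open. Take a sweep $w_2$ which starts with the value $0$ on $X\cap U'$, for an open set $U'\supset A'$, and ends with the value $1$ on $X\setminus U$. Take a sweep $w_1$ for $A\leadsto A'$ which ends with the value $1$ on $X\setminus U'$. On $X$, the initial function of $w_2$ is at most the final function of $w_1$. The two rules allow us to join them, which proves transitivity.

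If $X\leadsto\emptyset$, some sweep starts at $0$ and ends at $1$ on $X$. By the two rules, we may assume that $w\equiv0$ on $\mathbb R^d$ near $t=0$ and $w\equiv1$ on $\mathbb R^d$ near $t=T$. The function $2(Tw(x,t)-t)$ then has a $T$-periodic $C^1$ extension. By (4), this extension satisfies (2) with $-2$ in place of $-1$. Mollification gives a ratchet. □

### 4.2 Proof under Condition (A)

**Lemma 4.4.** *If (A) holds, then $X\leadsto\{x^\circ\}$.*

*Proof.* Given an open set $U\ni x^\circ$, choose $\eta>0$ with $h\ge2\eta$ on $X\setminus U$. By compactness, there is $\kappa>0$ such that $H(x,\nabla h(x))\le-\kappa$ for all $x\in X$ with $h(x)\ge\eta$.

Let $\ell(t)$ decrease with speed $\kappa$ from a value above $\eta+\max_Xh$ to the value $\eta$. Put $w=\psi((h(x)-\ell(t))/\eta)$. The left side of (4) equals

$$\eta^{-1}\psi'\cdot\big(\kappa+H(x,\nabla h(x))\big),$$

which is nonpositive because $\psi'\ne0$ implies $h(x)>\eta$. Moreover, $w$ starts at $0$ on $X$ and ends at $1$ wherever $h\ge2\eta$. □

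**Lemma 4.5.** *If $\gamma:[0,T]\to\mathbb R^d$ is $C^1$ and $\dot\gamma\in K(\gamma)-\gamma$, then $\{\gamma(0)\}\leadsto\{\gamma(T)\}$.*

*Proof.* Let $q(x,t)=e^{-2Lt}\|x-\gamma(t)\|^2$. Given $x$ and $t$, choose $y\in K(x)$ within $L\|x-\gamma\|$ of the point $\gamma+\dot\gamma\in K(\gamma)$. Then $(x-\gamma)^T(y-x-\dot\gamma)\le(L-1)\|x-\gamma\|^2$, so that

$$\partial_tq+\nabla_xq^T(y-x)\le0.$$

Hence $w=\psi(q/r^2-1)$ is a sweep for each $r>0$. It starts at $0$ on the ball of radius $r$ around $\gamma(0)$, and it ends at $1$ outside the ball of radius $\sqrt2\,re^{LT}$ around $\gamma(T)$. Since $r$ is arbitrary, the claim follows. □

*Proof of Theorem 4.2 under (A).* Let $Z=\{z\in\mathbb R^d\mid X\leadsto\{z\}\}$. This set is closed, since every neighbourhood of a limit point of $Z$ is a neighbourhood of a point of $Z$. It contains $x^\circ$ by Lemma 4.4.

If some $z\in Z$ is not in $X$, then the choice $U=\mathbb R^d\setminus X$ shows that $X\leadsto\emptyset$. Hence there is a ratchet.

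Otherwise, $Z$ is a compact subset of $X$. Let $z$ minimize a $C^1$ function $f$ over $Z$, and let $y\in K(z)$. By Peano's theorem, the equation

$$\dot\gamma=P_{K(\gamma)}(y)-\gamma,\qquad\gamma(0)=z,$$

has a local $C^1$ solution. It remains in $Z$ by Lemmas 4.3 and 4.5. Since $\dot\gamma(0)=y-z$, we obtain $\nabla f(z)^T(y-z)\ge0$. Thus $Z$ is a core. □

### 4.3 Proof under Condition (B)

Here $X$ may have nontrivial topology, and we remove its points in finitely many rounds.

Call a smooth, compactly supported vector field $V(x,t)$, $0\le t\le T$, *admissible* if $V(x,t)\in K(x)-x$ for all $x\in X$. Since $K(x)-x$ is convex and contains $0$ for $x\in X$, admissible flows can be slowed down and smoothly concatenated.

Let $\Omega=\{x\in O\mid G(x)<0\}$. On compact subsets of $\Omega$, the set $K(x)$ contains a ball of fixed radius around $x$. Hence every smooth field with compact support in $\Omega$ is admissible after slowing down.

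**Lemma 4.6.** *Let $\Psi_t$ be an admissible flow, let $A$ be compact, and let*

$$S=\{a\in A\mid\Psi_t(a)\in X\ \ \forall t\in[0,T]\}.$$

*Then $A\leadsto\Psi_T(S)$.*

*Proof.* Choose smooth functions $\chi_A,\chi_X\ge0$ which vanish exactly on $A$ and $X$, respectively, and put

$$W(a,t)=\chi_A(a)+\int_0^t\chi_X(\Psi_\sigma(a))\,d\sigma .$$

The function $W(\cdot,T)$ vanishes exactly on $S$. Given an open set $U\supset\Psi_T(S)$, there is therefore $\eta>0$ with $W(\cdot,T)\ge2\eta$ on the compact set $\Psi_T^{-1}(X\setminus U)$. Define $w$ by

$$w(\Psi_t(a),t)=\psi\big(W(a,t)/\eta-1\big).$$

It has the required initial and final values. On $X$, we have $\partial_tw+\nabla_xw^TV=\psi'\chi_X/\eta=0$, which implies (4). □

*Proof of Theorem 4.2 under (B).*

**Step 1: an inward flow.** By (B), each $x\in X$ admits a point $y$ with $g(y,x)<0$ and $\nabla G_i(x)^T(y-x)<0$ for $i\in I(x)$. The same $y$ works at all nearby points of $X$. A partition of unity therefore yields an autonomous admissible field $V_0$ with $\nabla G_i(x)^TV_0(x)<0$ for all $x\in X$ and $i\in I(x)$.

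Along its flow $\Phi_t$, every active constraint strictly decreases. Hence $\Phi_t(X)\subset\Omega$ for all $t>0$. By continuity of $\Phi_1$, and since each $x\in X$ is joined to $\Phi_1(x)$ by a path in $X$, the components of $X$ are relatively open. Moreover, $\Phi_1$ maps each of them into one component of $\Omega$.

**Step 2: sufficiency of (3).** Suppose that (3) holds on a component $Z$, and let $z$ minimize $f$ over $Z$. Then $z$ is a local minimizer subject to $G\le0$. By the Mangasarian–Fromovitz condition and (3), $-\nabla f(z)$ is a nonnegative combination of the vectors $\nabla_yg_j(z,z)$, $j\in I(z)$. By convexity of $g(\cdot,z)$, the point $z$ solves the QVI. Hence $Z$ is a core.

From now on, assume that (3) fails somewhere in every component. It suffices to show that $X\leadsto\emptyset$.

**Step 3: every point can be expelled.** Let $a\in\Omega$, and let (3) fail for an index $i$ at a point $z$ in the component of $X$ containing $a$. Farkas' lemma gives a vector $v'$ with $\nabla_yg_j(z,z)^Tv'\le0$ for all $j\in I(z)$ and $\nabla G_i(z)^Tv'>0$. After adding a small multiple of the vector from (B) and scaling, we obtain a point $y$ with

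$$g(y,z)<0\quad\text{and}\quad\nabla G_i(z)^T(y-z)>0.$$

For a suitable bump function $\chi$ around $z$, the field $\chi(x)(y-x)$ is admissible, and its flow carries $z$ out of $X$. It does the same with $b=\Phi_\sigma(z)\in\Omega$ for small $\sigma>0$.

By Step 1, the points $a$ and $b$ lie in the same component of $\Omega$. Hence a flow supported in $\Omega$ moves $a$ to $b$. Concatenation gives an admissible flow $\Psi_t$ and an open set $U_a\ni a$ with $\Psi_T(U_a)\cap X=\emptyset$.

**Step 4: the other points can be returned.** We claim that $A\leadsto A\setminus U_a$ for every compact $A\subset\Omega$. The set $S$ from Lemma 4.6 is contained in $A\setminus U_a$, and two applications of the lemma give

$$A\leadsto\Psi_T(S)\leadsto\Phi_1\Psi_T(S).$$

The family $\Phi_1\Psi_t$, with $t$ running from $T$ to $0$, moves the last set to $\Phi_1(S)$. During this motion the set stays in $\Omega$, because $\Psi_t(S)\subset X$. The family $\Phi_t$, with $t$ running from $1$ to $0$, then moves $\Phi_1(S)$ to $S$ within $\Omega$.

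Multiply the generating fields of these two motions by a cutoff function that is supported in $\Omega$ and equals $1$ on their compact tracks. After slowing down, we obtain admissible flows which move the sets in the same way. Lemma 4.6 yields $\Phi_1\Psi_T(S)\leadsto S$, and the claim follows.

Finally, $X\leadsto\Phi_1(X)$, and the compact set $\Phi_1(X)\subset\Omega$ is covered by finitely many sets $U_a$. Repeated use of Step 4 gives $X\leadsto\emptyset$. □

## 5 Lower Bounds

Throughout this section, $K$ has a ratchet $R$. After doubling $R$, we may assume by compactness that (2) holds for all $x\in B$ with $\operatorname{dist}(x,K(x))\le\delta_0$, for some $\delta_0>0$. Let $c_0$ be a bound for $|R|$ on $B\times\mathbb R$.

The next lemma allows the variables $u$ to act on each other in an arbitrary, nonsymmetric way. When a ratchet is run at high frequency, its amplitude becomes small, while the force that it exerts does not.

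**Lemma 5.1.** *Let $a_j^\pm:[0,1]^n\to[0,1]$, $j=1,\dots,n$, be smooth functions such that $a_j^+a_j^-=0$ and*

$$\sum_l\big(|\partial_ja_l^+|+|\partial_ja_l^-|\big)\le b\qquad\forall j.$$

*Let $\omega\ge\max\{1,4c_0b\}$ and $\varepsilon\le\min\{\delta_0,1/(4\omega)\}$. With $2n$ blocks $x_j^\pm$, define*

$$f(x,u)=\frac1\omega\sum_{j=1}^n\Big(a_j^+(u)\,R(x_j^+,\omega u_j)+a_j^-(u)\,R(x_j^-,-\omega u_j)\Big).\tag{5}$$

*Then every $\varepsilon$-solution satisfies*

$$a_j^+(u)=1\ \Rightarrow\ u_j\ge1-2\varepsilon,\qquad a_j^-(u)=1\ \Rightarrow\ u_j\le2\varepsilon.$$

*Proof.* Differentiation gives

$$\partial_{u_j}f=a_j^+\,\partial_tR(x_j^+,\omega u_j)-a_j^-\,\partial_tR(x_j^-,-\omega u_j)+e_j,\qquad|e_j|\le\frac{c_0b}{\omega}\le\frac14 .$$

Let $a_j^+(u)=1$, so that $a_j^-(u)=0$. The condition for the block $x_j^+$ reads $H(x_j^+,\nabla_xR)\ge-\omega\varepsilon\ge-1/4$. By (2), we have $\partial_tR(x_j^+,\omega u_j)\le-3/4$, and hence $\partial_{u_j}f\le-1/2$. Since $(1-u_j)\partial_{u_j}f\ge-\varepsilon$, it follows that $u_j\ge1-2\varepsilon$.

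If $a_j^-(u)=1$, the same argument gives $\partial_{u_j}f\ge1/2$ and $u_j\le2\varepsilon$. □

### 5.1 PPAD-Hardness

An instance of Pure-Circuit has $n$ nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal the input.

This problem is PPAD-complete, even if each node has total degree at most four [10, Thm. 2.1 and Rem. 2].

*Proof of Theorem 2.5 (b).* By Theorem 4.2, a ratchet exists. Given a circuit, we read $u_j\le1/3$ as $0$, $u_j\ge2/3$ as $1$, and all other values as $\bot$. For the output $j$ of a NOR gate with inputs $k,l$, put

$$p_j=\big(1-\psi(3u_k-1)\big)\big(1-\psi(3u_l-1)\big).$$

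For the outputs $j,j'$ of a PURIFY gate with input $k$, put

$$p_j=\psi(6u_k-2),\qquad p_{j'}=\psi(6u_k-3).$$

Let $a_j^\pm=\psi(\pm(2p_j-1))$. As the degree is bounded, $b$, $\omega$ and $\varepsilon\le1/6$ in Lemma 5.1 can be chosen independently of the circuit.

At an $\varepsilon$-solution, node $j$ has the value $1$ if $p_j=1$ and the value $0$ if $p_j=0$. This enforces the NOR gates and the copying rule of the PURIFY gates. Moreover, $p_j=1$ if $u_k\ge1/2$, and $p_{j'}=0$ if $u_k\le1/2$. Hence one output of each PURIFY gate is in $\{0,1\}$, and we have solved the circuit.

**Polynomial data.** Each summand of (5) is one of finitely many smooth functions of at most $d+3$ variables, and each variable occurs in a bounded number of summands. Replace these functions, once and for all, by rational polynomials that are close to them in the $C^1$ norm. Every $\varepsilon/2$-solution of the new instance is then an $\varepsilon$-solution of (5). We again denote the new potential by $f$.

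**Convexity.** Write $z=(x,u)$. There is a constant $b_0$ such that $|\partial_jf|\le b_0$ and $\sum_l|\partial_j\partial_lf|\le b_0$ for all $j$, whenever all variables lie in $[-3,3]$. Introduce further variables $v_j\in[-3,3]$, which can be rescaled to $[0,1]$, and put

$$\hat f(z,v)=f(v)+\tfrac\Lambda2\|z-v\|^2,\qquad\Lambda>b_0+1.$$

This polynomial is strongly convex in $z$ for fixed $v$, and in $v$ for fixed $z$.

Consider an $\varepsilon'$-solution for $\hat f$ with $\varepsilon'\le1$. If $|v_j|>2$, then $\partial_{v_j}\hat f$ has the sign of $v_j$ and modulus greater than $1$, which is impossible. Hence $|v_j|\le2$, and therefore $|\partial_{v_j}\hat f|\le\varepsilon'$. Since $\partial_{z_j}\hat f=\Lambda(z_j-v_j)=\partial_jf(v)-\partial_{v_j}\hat f$, we obtain

$$\|z-v\|_\infty\le\frac{b_0+1}\Lambda,\qquad|\partial_{z_j}\hat f-\partial_jf(z)|\le\varepsilon'+\frac{b_0(b_0+1)}\Lambda .$$

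For a large constant $\Lambda$ and a small constant $\varepsilon'$, the point $z$ is thus an $\varepsilon/2$-solution for $f$. Finally, $\hat f$ is a sum of $O(n)$ terms from a fixed finite list, so $\beta=O(N)$. □

### 5.2 Evaluation Complexity

We use the following theorem of Hirsch, Papadimitriou and Vavasis [14], see also [2]. There are constants $L_0,\varepsilon_0>0$ such that any deterministic algorithm which finds a point with $\|\Gamma(u)-u\|_\infty\le\varepsilon_0$, for every $\Gamma:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in the maximum norm, needs $2^{\Omega(n)}$ evaluations of $\Gamma$.

*Proof of Theorem 2.5 (c).* We first smooth $\Gamma$ in such a way that derivatives reveal few of its values. Fix an integer $k\ge2(L_0+1)/\varepsilon_0$. For $v\in\mathbb Z^n$, put $\zeta=ku-v$ and $\zeta_0=0$, and define

$$\pi_v(u)=\prod_{0\le i\ne j\le n}\psi\big((n+1)(1-\zeta_i+\zeta_j)\big).$$

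This function vanishes at $u$ with all its derivatives unless $\max_i\zeta_i-\min_i\zeta_i<1$, where $i$ ranges over $0,\dots,n$. In the latter case, $v/k\in[0,1]^n$ and $\|u-v/k\|_\infty<1/k$. Moreover, with $t=-\min_i\zeta_i\in[0,1)$, we have $v_i=\lfloor ku_i+t\rfloor$ for all $i$. For fixed $u$, there are at most $n+1$ such vectors $v$.

The points $0,ku_1,\dots,ku_n$ leave a gap of length at least $1/(n+1)$ in $\mathbb R/\mathbb Z$. Cutting the circle at this gap gives a vector $v$ with $\pi_v(u)=1$. Hence

$$\Delta(u)=\frac{\sum_v\pi_v(u)\,\big(\Gamma(v/k)-v/k\big)}{\sum_v\pi_v(u)}$$

is smooth and satisfies $\|\Delta(u)-(\Gamma(u)-u)\|_\infty\le\varepsilon_0/2$. Its first and second derivatives are bounded by a polynomial in $n$. All its derivatives at a given point are determined by at most $n+1$ values of $\Gamma$.

Apply Lemma 5.1 with $a_j^\pm=\psi(\pm2\Delta_j/\varepsilon_0)$ and $\varepsilon\le\varepsilon_0/2$. The numbers $b$, $\omega$, $\beta$ and $1/\varepsilon$ can be chosen polynomial in $n$ and independent of $\Gamma$.

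Suppose that $\Gamma_j(u)-u_j>\varepsilon_0$ at an $\varepsilon$-solution. Then $a_j^+(u)=1$, so $u_j\ge1-\varepsilon_0$, which contradicts $\Gamma_j(u)\le1$. The case $\Gamma_j(u)-u_j<-\varepsilon_0$ is symmetric. Hence $\|\Gamma(u)-u\|_\infty\le\varepsilon_0$. As each evaluation of $f$ and its derivatives costs at most $n+1$ evaluations of $\Gamma$, the result follows with $N=2n$ and $M=n$. □

### 5.3 The Augmented Lagrangian Subproblem

Suppose that $K(x)=\{y\in D\mid g(y,x)\le0\}$ for $x\in D$, where $D\subset B$ is compact and convex, and $g$ is $C^1$ and convex in $y$. Again, write $G(x)=g(x,x)$.

If $g$ is penalized, the subproblem of [15, Alg. 3.1] is the variational inequality on $D^N\times[0,1]^M$ whose $i$-th block operator is

$$\nabla_{x_i}f+\nabla_yg(x_i,x_i)\big(\lambda_i+\rho G(x_i)\big)_+ .$$

Here $\rho$ is the penalty parameter, and the multiplier estimates satisfy $\lambda_i\ge0$ and $\|\lambda_i\|\le\bar\lambda$ for a fixed bound $\bar\lambda$. Accuracy is measured blockwise, as in Definition 2.2.

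**Corollary 5.2.** *In this setting, let $K$ be regular and have no core. There are $\rho_0,\varepsilon'>0$ such that, for every fixed $\rho\ge\rho_0$, finding an $\varepsilon'$-solution of one subproblem is PPAD-hard.*

*Proof.* Take the instances from Theorem 2.5 (b). They satisfy $\|\nabla_{x_i}f\|\le b_1$ for a constant $b_1$. For $y\in K(x_i)$, convexity gives $\nabla_yg(x_i,x_i)^T(y-x_i)\le-G(x_i)$. Furthermore,

$$(\lambda_i+\rho G)_+^TG\ge\rho\|G_+\|^2-\frac{\bar\lambda^2}{4\rho}.$$

An $\varepsilon'$-solution of the subproblem therefore satisfies

$$2b_1\ge H(x_i,\nabla_{x_i}f)\ge\rho\|G(x_i)_+\|^2-\frac{\bar\lambda^2}{4\rho}-\varepsilon' .$$

By compactness, $\operatorname{dist}(x_i,K(x_i))$ is uniformly small when $\|G(x_i)_+\|$ is small. For large $\rho_0$ and small $\varepsilon'$, both independent of $N$, we thus obtain an $\varepsilon$-solution of the QVI. □

## 6 Special Classes of QVIs

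We now apply the dichotomy to the classes considered in [15, Sec. 5]. Assumption 2.1 is understood after the normalization described in Section 2.

### 6.1 Moving Sets

**Corollary 6.1.** *Let $K(x)=Cx+Q$ on a sufficiently large ball, where $Q$ is compact and convex and $\|C\|<1$. Then $K$ is regular. It has a core if and only if $(I-C)^T$ maps every normal cone of $Q$ into itself.*

*For a polytope $Q$ with interior points, this means that every facet normal is an eigenvector of $C^T$. For a ball $Q$ of positive radius, it means that $C$ is a multiple of the identity.*

*Proof.* Condition (A) holds with $h(x)=\|x-x^\circ\|^2$ for every $x^\circ\in X$. A minimizer of $h$ over a core solves the QVI and therefore equals $x^\circ$. Hence the only possible core is the convex set $X=(I-C)^{-1}Q$.

This set is a core if and only if $N_X(x)\subset N_{K(x)}(x)$ for all $x\in X$. With $q=x-Cx$, these normal cones are $(I-C)^TN_Q(q)$ and $N_Q(q)$, respectively. For the last two statements, consider points where $N_Q(q)$ is a ray, and note that all real eigenvalues of $I-C$ are positive. □

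Thus an arbitrarily small nonscalar linear motion of a ball makes the problem PPAD-hard.

### 6.2 Generalized Nash Equilibrium Problems

Let $K(x)=\prod_\nu\{y^\nu\mid g^\nu(y^\nu,x^{-\nu})\le0\}$. Then $\mathcal P(K)$ describes $N$ copies of a local game and $M$ additional scalar players, all of whom have the cost function $f$. In the instances from Theorem 2.5 (b), each player's problem is convex, so the exact solutions are the generalized Nash equilibria.

Suppose that the constraints are shared, in the sense that the $\nu$-th factor of $K(x)$ equals $\{y^\nu\mid(y^\nu,x^{-\nu})\in X\}$ for $x\in X$. Then $X$ is a core, which is the familiar situation of [12]. The next result is a converse.

**Corollary 6.2.** *Assume that (B) holds and $X$ is connected. Then $K$ has a core if and only if the following holds at every $x\in X$: for each active constraint $g_i^\nu$ and each player $\mu$, the vector $\nabla_{x^\mu}g_i^\nu(x)$ is a nonnegative combination of the $x^\mu$-gradients of the active constraints of player $\mu$.*

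*Proof.* The cone in (3) is the product of the players' cones. □

Hence, under these assumptions, tractability requires every constraint to be shared to first order. A simple hard example is the box constraint

$$K(x)=[0,1-\theta x_2]\times[0,1],\qquad x\in[-2,2]^2,$$

for any fixed $\theta\in(0,1/2)$. Condition (B) holds with $v=(1/4,1/2)-x$. At $x=(1-\theta/2,1/2)$, only one constraint is active, and its gradients $\nabla G_i=(1,\theta)$ and $\nabla_yg_i=(1,0)$ violate (3).

### 6.3 Bilinear and Linear Constraints

Assume (B). If $g_i(y,x)=x^TQ_iy-\gamma_i$ with a symmetric matrix $Q_i$, then $\nabla G_i=2\nabla_yg_i$. Constraints of this form, together with constraints that do not depend on $x$, therefore satisfy (3). This recovers the observation in [15, Sec. 5.3] and shows that no semidefiniteness is needed for the existence of a core.

Now let $g(y,x)=Ay-b-Cx$, and suppose that the description $(A-C)x\le b$ of $X$ is irredundant. Each constraint is then the only active one at some point of $X$. By (3), a core exists if and only if each row of $A-C$ is a positive multiple of the corresponding row of $A$. In that case, the QVI is a variational inequality on $X$. In every other case, Theorem 2.5 (b) and (c) apply.

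## 7 Final Remarks

For regular block constraints, a QVI with a potential either can be solved by minimization over a fixed set or is as hard as the computation of Brouwer fixed points. In the second case, for smooth constraints, the difficulty is already present in one augmented Lagrangian subproblem with a large fixed penalty parameter. Convergence theorems such as those in [15] can therefore be turned into polynomial complexity bounds only if a core exists or the potential is restricted, unless PPAD is solvable in polynomial time.

Some regularity is needed in Theorem 4.2. In the plane, let $K(x)=c(x)+B$. Here $c(x)$ is twice the projection of $x$ onto $3B$, rotated by an angle which increases linearly from $0$ at $\|x\|=2$ to $\pi$ at $\|x\|=3$ and is constant otherwise. Then $X=B$, and $K(x)=2x+B$ on $X$.

*Maximizers* of a potential over $X$ solve this QVI, so there is no ratchet. For a unit vector $e$, the only solution with potential $e^Tx$ is $x=e$. A core would have to attain its minimum of $e^Tx$ at $e$ for every $e$, so there is no core either. For this constraint, $\mathcal P(K)$ is a min-max problem over a product of intervals and discs. We do not know whether every constraint without a core is hard at inverse polynomial accuracy.

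Our lower bounds also use bound-constrained variables and potentials that are not jointly convex, so they do not classify the case of convex $f$. Finally, Algorithm 3.2 is polynomial only for a fixed block dimension. When (3) holds on $X$, it is more natural to apply a standard nonlinear programming method to the constraints $G(x_i)\le0$.
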